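\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\aa}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\hh}{{\boldsymbol h}}
\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\nn}{{\boldsymbol n}}
\newcommand{\xx}{{\boldsymbol x}}
\newcommand{\bu}{{\mathbf 1}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\ER}{\mathcal{ER}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large Short proofs of three theorems on asymptotic distribution and uniform convergence}
\author{Claude}
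\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a bounded, a.e.\ continuous real function on a Peano--Jordan measurable set of positive measure in $\R^d$, with essential range $[\inf f,\sup f]$. Suppose that the finite multisets $\Lambda_n\subset\R$ are asymptotically distributed as $f$ and lie within $o(1)$ of this interval. Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos showed that the sorted elements of $\Lambda_n$ are then uniformly close to the sorted samples of $f$ on any asymptotically uniform grid giving the same number of samples. For $d=1$, they also obtained exact sampling when $\Lambda_n$ lies in the image of $f$ and $f$ has finitely many local extrema and discontinuities, as well as a version for $\diag(f_1,\ldots,f_k)$ when $\Lambda_n$ splits into $k$ parts of asymptotically equal size lying near the respective ranges. We give short, self-contained proofs of all three theorems at full strength. They rest on the convergence of Riemann sums and on one lemma about sorted lists, proved by testing the distribution against a ramp function and its square. Neither monotone rearrangements nor generalized locally Toeplitz sequences are needed.
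\end{abstract}

\section{Introduction}

Limit theorems of Szeg\H o type describe the collective behavior of the eigenvalues of large Hermitian matrices by means of a function, the symbol. They are known for Toeplitz matrices \cite{GS} and, through the theory of generalized locally Toeplitz (GLT) sequences, for many discretizations of differential operators \cite{GLT}. Only the lists of eigenvalues matter here, so we work with multisets of real numbers. We write $\mu_d$ for the Lebesgue measure in $\R^d$ and $C_c(\R)$ for the continuous functions on $\R$ with compact support.

\begin{definition}[\textbf{asymptotic distribution}]
Let $f_1,\ldots,f_k:\Omega\subset\R^d\to\R$ be measurable, with $0<\mu_d(\Omega)<\infty$. For finite multisets $\Lambda_n\subset\R$, the notation $\{\Lambda_n\}_n\sim\diag(f_1,\ldots,f_k)$ means that $|\Lambda_n|\to\infty$ and
\begin{equation}\label{dist}
\lim_{n\to\infty}\frac1{|\Lambda_n|}\sum_{\lambda\in\Lambda_n}F(\lambda)=\frac1{k\,\mu_d(\Omega)}\sum_{j=1}^k\int_\Omega F(f_j(\xx))\,{\rm d}\xx,\qquad\forall\,F\in C_c(\R).
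\end{equation}
For a single function $f$, we write $\{\Lambda_n\}_n\sim f$.
\end{definition}

Relation \eqref{dist} concerns averages, and one would like to know when it controls each element of $\Lambda_n$. Trench \cite{Trench} showed that bounded, equally distributed lists are close on average once sorted. Bogoya, B\"ottcher, Grudsky, and Maximenko \cite{BBGM} obtained closeness in the maximum norm for Toeplitz matrices whose symbol has bounded and connected essential range. Their method, based on the quantile function, was simplified and extended to general lists in \cite{BBM}; see also \cite[Theorem~10]{BESV}.

The subject of this paper is the three main theorems of Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano, and Vassalos \cite{source}. In all three, the functions are bounded and continuous a.e., and each has as essential range the whole interval between its infimum and its supremum. We keep the numbering of \cite{source}.
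\begin{itemize}[leftmargin=*,nolistsep]
\item Theorem~\ref{T1} gives uniform closeness to the samples of $f$ on a Peano--Jordan measurable domain, provided that $\Lambda_n$ lies within $o(1)$ of the essential range. The proof in \cite{source} develops the properties of the monotone rearrangement, imports two convergence results from \cite{BBG}, treats the endpoints separately, and ends with Dini's second theorem. Here it follows from Riemann sums (Lemma~\ref{sampling}) and the elementary inequality \eqref{key}, which is the core of Lemma~\ref{sorting}.
\item Theorem~\ref{T2} turns approximate samples into exact ones when $d=1$, $\Lambda_n$ lies in the image of $f$, and $f$ has few local extrema and discontinuities. We borrow from \cite{source} the idea of choosing preimages nearest to the uniform grid. The uniform estimates and the lemmas on perturbed grids used there are replaced by a second application of Theorem~\ref{T1}, to the identity function.
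\item Theorem~\ref{T3} treats $\diag(f_1,\ldots,f_k)$ on an interval, assuming that $\Lambda_n$ has an asymptotically balanced partition with the $j$th part near the range of $f_j$. In \cite{source}, a partition with the right distributions is obtained from GLT theory and then repaired by exchanges along cycles of a directed graph. We write the final partition down at once: sort the samples of all the $f_j$ together, and give each element of $\Lambda_n$ the label $j$ of the sample of the same rank.
\end{itemize}

Lemma~\ref{sorting} has two close predecessors. The plan of comparing two sorted lists directly, by contradiction and without quantile functions, appears in the work of Zhu and Wakin \cite[Theorems~III.1 and~III.3]{ZW}, who treat scalar symbols of one variable by means of cumulative distribution functions. The principle that separated pieces of the support must carry exactly matching masses appears in Jylh\"a and Rajala's characterization of convergence in the $\infty$-Wasserstein distance \cite[Theorem~1.3]{JR}. What we add is the short proof through \eqref{key} and the reduction of all three theorems to this one lemma. None of the results just cited is used in the proofs.

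Section~\ref{main} contains the statements and Section~\ref{proofs} the proofs. Two examples follow in Section~\ref{examples}, and Section~\ref{conc} closes with a comment on the method.

\section{Main results}\label{main}

\subsection{Notation and terminology}

Cardinalities, sums, unions, and partitions of multisets take multiplicities into account. In a sequence of multisets, finitely many terms may be empty; they play no role in limits.

\medskip\noindent\textbf{Sorted distance.}
If $S=\{s_1\le\ldots\le s_m\}$ and $T=\{t_1\le\ldots\le t_m\}$, we set
\[ \Delta(S,T)=\max_{i=1,\ldots,m}|s_i-t_i|. \]
The index $i$ is called the rank of $s_i$, ties being broken arbitrarily.

\medskip\noindent\textbf{Regular sets and admissible functions.}
A bounded set $\Omega\subset\R^d$ with $\mu_d(\partial\Omega)=0$ is called regular, or Peano--Jordan measurable. The essential range $\ER(f)$ of a measurable $f:\Omega\to\R$ consists of the points $t\in\R$ such that $\mu_d\{|f-t|<\epsilon\}>0$ for every $\epsilon>0$. For bounded $f$ and $\epsilon\ge0$, put
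\[ I_f(\epsilon)=\Bigl[\inf_\Omega f-\epsilon,\ \sup_\Omega f+\epsilon\Bigr]. \]
We call $f$ \emph{admissible} if it is bounded and continuous a.e., and $\ER(f)=I_f(0)$. Every continuous function on an interval $[a,b]$ with $a<b$ is admissible.

\medskip\noindent\textbf{Grids.}
Operations and inequalities between vectors are componentwise, and $\bu=(1,\ldots,1)$. Let $[\aa,\bb]\subset\R^d$ be a rectangle, let $\nn=\nn(n)\in\mathbb N^d$ have all its components tending to $\infty$ with $n$, and put $\hh_n=(\bb-\aa)/\nn$. A grid is a family $\G_n=\{\xx_{\ii,n}\}_{\bu\le\ii\le\nn}$ of points of $\R^d$, given for each $n$. It is \emph{asymptotically uniform} (a.u.)\ in $[\aa,\bb]$ if
\[ m(\G_n)=\max_{\bu\le\ii\le\nn}\|\xx_{\ii,n}-(\aa+\ii\hh_n)\|_\infty\to0\quad\mbox{as }n\to\infty. \]
The points are allowed to lie outside $[\aa,\bb]$. For $f:\Omega\to\R$, we denote by $f(\G_n)$ the multiset of the values $f(\xx_{\ii,n})$, taken over the indices $\ii$ with $\xx_{\ii,n}\in\Omega$.

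The cells $(\aa+(\ii-\bu)\hh_n,\,\aa+\ii\hh_n]$ partition $(\aa,\bb]$. The \emph{step map} $X_n$ of $\G_n$ is the function equal to $\xx_{\ii,n}$ on the $\ii$th cell. For an a.u.\ grid,
\begin{equation}\label{step}
\|X_n(\xx)-\xx\|_\infty\le m(\G_n)+\|\hh_n\|_\infty\to0,\qquad\xx\in(\aa,\bb].
\end{equation}

\subsection{Statements of the main results}

\begin{theorem}\label{T1}
Let $f$ be admissible on a regular set $\Omega\subset\R^d$ with $\mu_d(\Omega)>0$, and let $\G_n$ be an a.u.\ grid in a rectangle containing $\Omega$. Let $\Lambda_n\subset\R$ be multisets with $|\Lambda_n|=|f(\G_n)|$ such that
\begin{itemize}[nolistsep,leftmargin=*]
\item $\{\Lambda_n\}_n\sim f$;
\item $\Lambda_n\subseteq I_f(\epsilon_n)$ for all $n$, where $\epsilon_n\to0$.
\end{itemize}
Then $\Delta(f(\G_n),\Lambda_n)\to0$.
\end{theorem}

In the next statement, local extrema are meant in the non-strict sense.

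\begin{theorem}\label{T2}
Let $f:[a,b]\to\R$ be admissible, and suppose that almost every $x\in(a,b)$ has the following property:
\begin{equation}\label{good}
\mbox{$f$ is continuous on a neighborhood of $x$, and $x$ is not a local extremum point of $f$.}
\end{equation}
Let $\Lambda_n$ be multisets of cardinality $d_n$ such that
\begin{itemize}[nolistsep,leftmargin=*]
\item $\{\Lambda_n\}_n\sim f$;
\item $\Lambda_n\subseteq f([a,b])$ for all $n$.
\end{itemize}
Then there is an a.u.\ grid $\G_n$ in $[a,b]$, consisting of $d_n$ points of $[a,b]$, such that $\Lambda_n=f(\G_n)$ for all $n$.
\end{theorem}

\begin{theorem}\label{T3}
Let $f_1,\ldots,f_k:[a,b]\to\R$ be admissible, and let $\Lambda_n\subset\R$ be multisets of cardinality $d_n$ such that
\begin{itemize}[nolistsep,leftmargin=*]
\item $\{\Lambda_n\}_n\sim\diag(f_1,\ldots,f_k)$;
\item each $\Lambda_n$ has a partition into parts $\tilde\Lambda_{n,j}\subseteq I_{f_j}(\epsilon_n)$ of cardinalities $L_{n,j}$, $j=1,\ldots,k$, where $\epsilon_n\to0$ and $L_{n,j}/d_n\to1/k$.
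\end{itemize}
Then each $\Lambda_n$ has a partition $\{\Lambda_{n,1},\ldots,\Lambda_{n,k}\}$ such that, for every $j$,
\begin{enumerate}[nolistsep,leftmargin=*]
\item $|\Lambda_{n,j}|=L_{n,j}$;
\item $\Lambda_{n,j}\subseteq I_{f_j}(\delta_n)$, where $\delta_n\to0$;
\item $\{\Lambda_{n,j}\}_n\sim f_j$;
\item $\Delta(f_j(\G_n),\Lambda_{n,j})\to0$ for every a.u.\ grid $\G_n$ in $[a,b]$ consisting of $L_{n,j}$ points of $[a,b]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{T1} and~\ref{T3} are \cite[Theorems~2.1 and~2.3]{source}. The statements there add that the maximum error, minimized over all pairings, tends to $0$. This is immediate, since pairing by rank is one of the competitors. Theorem~\ref{T2} contains \cite[Theorem~2.2]{source}, where $f$ has finitely many local extrema and discontinuities, so that \eqref{good} fails at only finitely many points. The auxiliary partition results \cite[Lemmas~2.1 and~2.2]{source}, which concern arbitrary measurable functions, are neither used nor reproved here.
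\end{remark}

\section{Proofs of the main results}\label{proofs}

\subsection{Sampling lemma}

The first lemma is the classical convergence of Riemann sums. By \eqref{step}, it applies to every a.u.\ grid.

\begin{lemma}\label{sampling}
Let $\Omega\subseteq[\aa,\bb]$ be regular with $\mu_d(\Omega)>0$, and let $f:\Omega\to\R$ be continuous a.e. If the step maps of a grid $\G_n$ satisfy $X_n(\xx)\to\xx$ for a.e.\ $\xx\in(\aa,\bb]$, then $\{f(\G_n)\}_n\sim f$.
\end{lemma}
\begin{proof}
Let $F$ be bounded and continuous, and set $g=F\circ f$ on $\Omega$ and $g=0$ on $\R^d\setminus\Omega$. Since $\mu_d(\partial\Omega)=0$, the bounded function $g$ is continuous a.e.\ in $\R^d$, so $g\circ X_n\to g$ a.e.\ in $(\aa,\bb]$. If $w_n$ is the volume of a cell, dominated convergence gives
\[ w_n\sum_{s\in f(\G_n)}F(s)=\int_{(\aa,\bb]}g(X_n(\xx))\,{\rm d}\xx\ \to\ \int_\Omega F(f(\xx))\,{\rm d}\xx. \]
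For $F=1$ this reads $w_n|f(\G_n)|\to\mu_d(\Omega)>0$, and in particular $|f(\G_n)|\to\infty$. The quotient of the two limit relations is \eqref{dist}.
\end{proof}

\subsection{Sorting lemma}

\begin{lemma}\label{sorting}
Let $f_1,\ldots,f_k:\Omega\to\R$ be bounded and measurable with $\ER(f_j)=I_{f_j}(0)$. Suppose that $\{S_n\}_n\sim\diag(f_1,\ldots,f_k)$ and $\{T_n\}_n\sim\diag(f_1,\ldots,f_k)$, and that $S_n$ and $T_n$ have partitions satisfying
\[ |S_{n,j}|=|T_{n,j}|,\qquad S_{n,j},\,T_{n,j}\subseteq I_{f_j}(\epsilon_n),\qquad j=1,\ldots,k, \]
where $\epsilon_n\to0$. Then $\Delta(S_n,T_n)\to0$.
\end{lemma}
\begin{proof}
One compact interval contains all the $S_n$, all the $T_n$, and the values of all the $f_j$. Hence \eqref{dist} holds for both sequences with any continuous $F$.

Let $s_{i,n}$ and $t_{i,n}$ be the elements of rank $i$ in $S_n$ and $T_n$, and suppose that the conclusion fails. By compactness, along a subsequence there are ranks $r_n$ such that $s_{r_n,n}$ and $t_{r_n,n}$ have different limits. Exchanging $S_n$ and $T_n$ if necessary, we find fixed numbers $u,v$ such that
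\begin{equation}\label{sep}
s_{r_n,n}\le u<v\le t_{r_n,n}\qquad\mbox{for infinitely many }n.
\end{equation}
Let $F$ be $0$ on $(-\infty,u]$, $1$ on $[v,\infty)$, and linear on $[u,v]$. For $n$ as in \eqref{sep},
\begin{equation}\label{key}
F(s_{i,n})\le F(t_{i,n})^2\qquad\mbox{for all }i,
\end{equation}
because the left side is $0$ if $i\le r_n$ and the right side is $1$ if $i\ge r_n$. Averaging over $i$ and passing to the limit, we get
\[ \sum_{j=1}^k\int_\Omega(F-F^2)(f_j(\xx))\,{\rm d}\xx\le0. \]
The function $F-F^2$ is non-negative, and positive on $(u,v)$. Thus $\mu_d\{u<f_j<v\}=0$ for every $j$, so the interval $\ER(f_j)=I_{f_j}(0)$ lies in $(-\infty,u]$ or in $[v,\infty)$.

Take $n$ as in \eqref{sep} with $\epsilon_n<(v-u)/2$. For each $j$, the parts $S_{n,j}$ and $T_{n,j}$ lie both strictly below or both strictly above $c=(u+v)/2$. So $S_n$ and $T_n$ have equally many elements below $c$. But by \eqref{sep}, $S_n$ has at least $r_n$ such elements and $T_n$ has fewer than $r_n$, a contradiction.
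\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

We have $f(\G_n)\subseteq I_f(0)$, and $\{f(\G_n)\}_n\sim f$ by Lemma~\ref{sampling}. Apply Lemma~\ref{sorting} with $k=1$, $S_n=f(\G_n)$, and $T_n=\Lambda_n$.\qed

\subsection{Proof of Theorem~\ref{T2}}

Let $\theta_{i,n}=a+i(b-a)/d_n$ for $i=1,\ldots,d_n$. By Theorem~\ref{T1}, the elements $\lambda_{i,n}$ of $\Lambda_n$ can be numbered so that
\begin{equation}\label{match}
\max_i|\lambda_{i,n}-f(\theta_{i,n})|\to0.
\end{equation}
Since $\Lambda_n\subseteq f([a,b])$, we can choose $y_{i,n}\in[a,b]$ with
\begin{equation}\label{near}
f(y_{i,n})=\lambda_{i,n},\qquad|y_{i,n}-\theta_{i,n}|\le\inf\{|y-\theta_{i,n}|:f(y)=\lambda_{i,n}\}+1/n.
\end{equation}

Fix $x\in(a,b)$ with property \eqref{good}, and let $i_n$ be the index of the cell containing $x$. Then $\theta_{i_n,n}\to x$, and $\lambda_{i_n,n}\to f(x)$ by \eqref{match}. For every small $\delta>0$, the function $f$ is continuous on $[x-\delta,x+\delta]$ and takes values there both above and below $f(x)$. By the intermediate value theorem, it takes the value $\lambda_{i_n,n}$ there for all large $n$. Hence $\limsup_n|y_{i_n,n}-\theta_{i_n,n}|\le\delta$ by \eqref{near}. As $\delta$ is arbitrarily small, $y_{i_n,n}\to x$.

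The step maps of the grid $Y_n=\{y_{i,n}\}_{i=1,\ldots,d_n}$ therefore converge a.e.\ to the identity function ${\rm id}$ of $[a,b]$, and Lemma~\ref{sampling} gives $\{Y_n\}_n\sim{\rm id}$. Let $x_{1,n}\le\ldots\le x_{d_n,n}$ be the points of $Y_n\subset[a,b]$ in increasing order. Theorem~\ref{T1}, applied to the function ${\rm id}$, the grid $\{\theta_{i,n}\}_i$, and the multisets $Y_n$, yields $\max_i|x_{i,n}-\theta_{i,n}|\to0$. Thus $\G_n=\{x_{i,n}\}_i$ is a.u., and $f(\G_n)=\Lambda_n$ by \eqref{near}.\qed

\subsection{Proof of Theorem~\ref{T3}}

Consider the multisets
\[ S_{n,j}=\Bigl\{f_j\Bigl(a+i\,\frac{b-a}{L_{n,j}}\Bigr):i=1,\ldots,L_{n,j}\Bigr\}\subseteq I_{f_j}(0),\qquad S_n=S_{n,1}\cup\cdots\cup S_{n,k}. \]
Lemma~\ref{sampling} gives $\{S_{n,j}\}_n\sim f_j$. Adding these relations with weights $L_{n,j}/d_n\to1/k$, we obtain $\{S_n\}_n\sim\diag(f_1,\ldots,f_k)$. By Lemma~\ref{sorting} with $T_{n,j}=\tilde\Lambda_{n,j}$,
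\[ \delta_n=\Delta(S_n,\Lambda_n)\to0. \]
Pair each element of $S_n$ with the element of $\Lambda_n$ of the same rank, and let $\Lambda_{n,j}$ consist of the partners of the elements of $S_{n,j}$. Partners differ by at most $\delta_n$, so properties~1 and~2 hold. Every $F\in C_c(\R)$ is uniformly continuous, so its averages over $\Lambda_{n,j}$ and $S_{n,j}$ differ by $o(1)$, which gives property~3. Property~4 follows from properties~1--3 and Theorem~\ref{T1}.\qed

\section{Examples}\label{examples}

\begin{example}\label{gap}
In Lemma~\ref{sorting}, the cardinalities of corresponding parts must agree exactly. Take $f_1(x)=x$ and $f_2(x)=x+2$ on $[0,1]$, and let $S_n$ consist of the numbers $i/n$ and $2+i/n$ for $i=1,\ldots,n$. Form $T_n$ by replacing $2+1/n$ with a second copy of $1$. Both sequences are distributed as $\diag(f_1,f_2)$ and lie in $[0,1]\cup[2,3]$, and the sizes of their parts differ only by $1$. Yet the elements of rank $n+1$ differ by $1+1/n$. This is why $f_j$ is sampled at exactly $L_{n,j}$ points in the proof of Theorem~\ref{T3}.
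\end{example}

\begin{example}
Let $f(\theta)=\theta\sin(1/\theta)$ on $[-\pi,\pi]$, with $f(0)=0$, and let $\Lambda_n$ be the spectrum of the $n\times n$ Toeplitz matrix generated by $f$. For a continuous real symbol, these spectra lie in the image of the symbol and are distributed as the symbol, by Szeg\H o's theorem \cite{GS}. Since $f$ is even, the same holds with $f|_{[0,\pi]}$ in place of $f$. This restriction has infinitely many local extrema, so \cite[Theorem~2.2]{source} does not apply to it. However, the extrema in $(0,\pi)$ are zeros of the non-zero analytic function $f'$ and form a countable set. By Theorem~\ref{T2}, the eigenvalues are exact samples of $f$ on an a.u.\ grid in $[0,\pi]$.
\end{example}

\section{Conclusions}\label{conc}

We have derived the three main theorems of \cite{source} from Riemann sums and a single comparison of sorted lists. The argument also relaxes the finiteness assumption in the second theorem and makes the partition in the third explicit.

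The saving can be explained in terms of measures. Uniform convergence of a sorted list to the quantile function is convergence of its empirical measure in the $\infty$-Wasserstein distance. When the limit support has a gap, this forces the masses on the two sides of the gap to be eventually equal to their limits; compare \cite[Theorem~1.3]{JR}. That can fail under the assumptions of Theorem~\ref{T3}, for instance with two disjoint ranges and $d_n$ odd. A comparison between two finite lists only requires their counts to agree with each other, and so one lemma serves both scalar and matrix-valued symbols.

\end{document}
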